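# Reachability of Communicating Tick Automata with Generic Clock Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communicating tick automata are finite-state processes that exchange messages over unbounded FIFO channels and share one discrete clock. Without emptiness tests, their reachability problem is decidable exactly on polyforests. We give each process its own clock, with a fixed real period, and study the test-free model. Our main result is that reachability on polyforests is decidable for Lebesgue-almost every vector of periods, by an algorithm that reads approximations of the periods. An exceptional set is unavoidable: on one fixed polytree, the problem is undecidable for a dense set of period vectors, including one with entries in $\{1,\alpha\}$ for each irrational $\alpha>0$. For safety systems, in which all processes but one may stop at any time, reachability on polyforests is EXPSPACE-hard with equal periods. With almost every choice of periods in $[1,2]$, it is solvable in polynomial space, given their digits.

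## 1 Introduction

Finite-state processes connected by FIFO channels have a decidable reachability problem precisely when their topology is a polyforest [20,13]. Clemente, Herbreteau, Stainer and Sutre [5] showed that, without emptiness tests, this border stays in place when the processes also synchronize on a global *tick*. Their proof lets a receiver run ahead of its sender and stores the difference, which we call the *lag*, in a counter. Reachability then becomes equivalent to Petri net reachability, and so it is Ackermann-hard [6,15].

The lag is an integer only because all processes tick together. Yet FIFO channels are a standard way of connecting components driven by different oscillators, whose periods need not be commensurable. We therefore ask: *what happens to reachability when each process $p$ ticks with its own fixed period $\rho_p$?* The lag of a channel $(p,q)$ now goes up by $\rho_q$ and down by $\rho_p$. A bounded lag may take infinitely many values, and vectors of lags are not well-quasi-ordered, so Petri net algorithms do not apply as they stand. Throughout the paper, processes are tick automata and channels cannot be tested for emptiness.

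*Generic periods: decidability.* Given a system over a polyforest, our algorithm enumerates boxes of period vectors. Each box comes with an answer that is correct on the whole box, and the boxes cover almost every vector (Theorem 1). Thus polyforests remain the decidability border almost everywhere. It also follows that the probability that a system has a run under uniformly random periods is computable.

The difficulty is that reachability is not monotone in the periods. Slowing a receiver down helps its messages arrive in time, but makes it harder to consume them all by the end of the run. We show that, almost everywhere, a limit of approximate runs can be pumped at both ends and can keep all lags large in between. The key step is a duality argument that perturbs the period ratio of each channel independently, which is possible on a tree.

*Generic periods: complexity.* For safety systems, unequal periods make the problem easier. It is EXPSPACE-hard for equal periods, but for almost all periods it can be solved in polynomial space from their digits. It is PSPACE-hard for all periods (Theorem 2). For general systems we obtain no complexity bound.

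*Resonant periods: undecidability.* On a polytree with 17 processes, reachability becomes undecidable when eight given channels have the same irrational period ratio, four in each direction (Theorem 3). Consequently, a set of periods gives decidability on all polyforests if, and only if, its elements are pairwise commensurable.

*Related work.* Communicating timed automata were introduced in [12]. The classification of [5] was later extended to messages that carry clocks [1,4]. All these works use a common rate. Local times may differ by a bounded amount in [9], whereas our tick counts diverge linearly. The networks of [2] have independently evolving clocks but no queues.

Miller [19] proved undecidability for timed automata with irrational constants, and the idea of storing a counter as a multiple of an irrational number modulo one comes from that setting. In our model no process sees two clocks, so the order of ticks has to be recovered through channels with arbitrary delays.

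Our proofs borrow three further ideas. The principle that robust instances are decided by two semi-algorithms is from [7,3]; our task is to prove that almost all periods are robust. Our pumps and plans are modelled on the conditions of the Mayr–Kosaraju–Lambert decomposition [18,10,14], and our use of limits of runs on its reading in [16]. There the conditions are obtained by refinement, while here they come from genericity. Finally, Theorem 2 adapts Rackoff's induction [21].

*Outline.* Sec. 2 defines the model and removes the channels. Sec. 3 treats generic periods, Sec. 4 treats resonant ones, and Sec. 5 lists open questions. The longer proofs are in the appendix.

## 2 Tick Automata with Periods

A *topology* is a finite directed graph $\mathcal T=\langle P,C\rangle$ of processes and channels. It is a *polyforest* if it has no cycle when orientations are ignored, and a *polytree* if it is also connected. In a *system* $\mathcal S$ over $\mathcal T$, each process is a finite automaton with initial and final states. Its transitions are labelled by internal actions, sends $c!m$ on outgoing channels, receives $c?m$ on incoming channels, or the tick $\tau$.

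**Definition 1.** *Let $\rho\in\mathbb R_{>0}^P$. A $\rho$-run of duration $t$ is a finite sequence of transitions of the processes, called events, with non-decreasing dates in $[0,t]$, such that:*

1. *the events of each process form a path from an initial to a final state;*
2. *each process $p$ ticks $\lfloor t/\rho_p\rfloor$ times, its $k$-th tick has date $k\rho_p$, and any other event of $p$ that follows exactly $k$ ticks of $p$ has its date in $[k\rho_p,(k+1)\rho_p)$;*
3. *on each channel, the sequences of sent and received messages are equal, and the $k$-th send precedes the $k$-th receive.*

The *reachability problem* for $\rho$ asks whether a given system has a $\rho$-run. With equal periods, ticks of the same date can be grouped, and we recover the problem of [5].

*Example 1.* Suppose that $p$ sends one message after each of its ticks, that $q$ receives one after each of its ticks, and that both must tick at least $k\ge1$ times. A run exists exactly when $k/(k+1)<\rho_q/\rho_p<(k+1)/k$.

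*From runs to paths.* Let $\mathcal T$ be a polyforest, and write $p\prec q$ if a nonempty directed path of channels leads from $p$ to $q$. We build a finite graph $G$ on the set $Q$ of tuples of local states. An edge of $G$ is an internal action, a tick of one process, or a send performed together with a matching receive. A path is *accepting* if it leads from a tuple of initial states to a tuple of final states.

The *tick vector* $\#\pi\in\mathbb N^P$ of a path $\pi$ counts the ticks of each process. The *lag* of a vector $x$ is $\ell_{pq}(x)=\rho_qx_q-\rho_px_p$, also written $\ell_c(x)$ when $c=(p,q)$ is a channel. We consider the inequality
$$n_p\rho_p<(n_q+1)\rho_q. \tag{1}$$

**Definition 2.** *A path is* causal *if the tick vector $n$ of every prefix satisfies (1) for all $p\prec q$. A $\rho$-*witness *is a causal accepting path whose total tick vector satisfies (1) for all $p,q\in P$.*

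**Proposition 1.** *A system over a polyforest has a $\rho$-run if, and only if, $G$ has a $\rho$-witness.*

The proof, in Appendix A, adapts the eager scheduling of [8,5].

The condition on the total vector $N$ says that $t/\rho_p=N_p+\psi_p$ for all $p$, for some $t$ and some *phase* $\psi\in[0,1)^P$. Given such a phase, (1) can be expressed through the tick vector $r=N-n$ of the remaining suffix. It is equivalent to
$$(r_q+\psi_q-1)\rho_q<(r_p+\psi_p)\rho_p. \tag{2}$$

**Lemma 1.** *Consider finitely many affine inequalities with rational coefficients, each imposed on the tick vectors of all prefixes, of all suffixes, or of the whole path. It is decidable whether some accepting path satisfies them.*

*Proof.* We reduce to reachability in vector addition systems with states, which is decidable [18,10]. Write each inequality as $a\cdot x+b\ge0$ with integer coefficients. A prefix or suffix inequality with $b<0$ cannot be satisfied, so assume there is none.

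A prefix inequality is tracked by a counter that starts at $b$, gains $a_p$ on each tick of $p$, and is drained at the end. For a suffix inequality, the counter starts at a guessed value, loses $a_p$ on each tick of $p$, and must end at $b$. For an inequality on the whole path, the positive and negative contributions are collected in two counters, which are compared at the end. ∎

In particular, reachability on polyforests is decidable when the periods are pairwise commensurable.

## 3 Decidability for generic periods

We fix a system over a polyforest. After adding unused channels, which does not change its runs, we may assume that the topology is a polytree.

*Enumerating boxes.* A box is a product of open intervals with positive rational endpoints. It is a *yes-box* if some path is a witness at all its corners. That path is then a witness on the whole box. Yes-boxes can be enumerated, and since (1) is strict, they cover every $\rho$ that has a witness.

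For negative answers we relax (1) and (2). An accepting path is a $(\rho,\varepsilon)$-*approximation* with phase $\psi\in[0,1]^P$ if its prefix vectors $n$, its suffix vectors $r$ and its total vector $N$ satisfy

- (A1) $n_p\rho_p\le(1+\varepsilon)(n_q+1)\rho_q$ for all $p\prec q$;
- (A2) $(r_q+\psi_q-1-\varepsilon)\rho_q\le(1+\varepsilon)(r_p+\psi_p)\rho_p$ for all $p\prec q$;
- (A3) $N_p\rho_p\le(1+\varepsilon)(N_q+1)\rho_q$ for all $p,q$.

For a rational vector $\tilde\rho$ and an integer $k\ge1$, let $\mathrm{Box}(\tilde\rho,k)$ consist of the vectors $\rho$ such that all $\rho_p/\tilde\rho_p$ and $\tilde\rho_p/\rho_p$ are below $1+1/(3k)$. We call it a *no-box* if there is no $(\tilde\rho,1/k)$-approximation with phase in $\{0,1/k,\dots,1\}^P$. By Lemma 1, no-boxes can be enumerated.

No vector $\rho$ in a no-box has a witness. Indeed, $\rho_q/\rho_p$ and $\tilde\rho_q/\tilde\rho_p$ differ by a factor of at most $1+1/k$. By (1) and (2), a $\rho$-witness would be a $(\tilde\rho,1/k)$-approximation, with its phase rounded up to multiples of $1/k$.

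Suppose now that $\rho$ lies in no no-box. Then it has an *approximating sequence*: a sequence of $(\rho^k,\varepsilon_k)$-approximations $\pi^k$, with phases $\psi^k$, such that $\rho^k\to\rho$ and $\varepsilon_k\to0$. For almost every $\rho$, we will turn such a sequence into a witness.

*From approximating sequences to schemes.* A *scheme* is a sequence $\Sigma=\gamma_0,H_1,\gamma_1,\dots,H_m,\gamma_m$ with the following properties.

- The path $\gamma_0\cdots\gamma_m$ is accepting.
- Each *block* $H_i$ is a strongly connected subgraph of $G$ with at least one edge. It contains the state $s_i$ between $\gamma_{i-1}$ and $\gamma_i$.
- Every process $p$ ticks in some block. We write $\mathrm{fst}(p)$ and $\mathrm{lst}(p)$ for the indices of the first and last such block.
- If $p\prec q$, then $\mathrm{fst}(q)\le\mathrm{fst}(p)$ and $\mathrm{lst}(q)\le\mathrm{lst}(p)$.

A sequence of paths *follows* $\Sigma$ if $\pi^k=\gamma_0\sigma_1^k\gamma_1\cdots\sigma_m^k\gamma_m$, where $\sigma_i^k$ is a closed walk at $s_i$ in $H_i$, and the number of occurrences in $\sigma_i^k$ of each edge of $H_i$ tends to infinity with $k$. We call $\rho$ *independent* if the numbers $1/\rho_p$ are linearly independent over $\mathbb Q$. Almost every $\rho$ is independent.

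**Lemma 2.** *If $\rho$ is independent and has no witness, then every approximating sequence for $\rho$ has a subsequence that follows a scheme.*

*Pumps and plans.* To build a witness from a scheme, we raise each lag as early as possible, keep it high, and lower it as late as possible. *Pumps* for $\Sigma$ and $\rho$ are closed walks $u_i,v_i$ at $s_i$ in $H_i$, for $1\le i\le m$, together with a phase $\psi\in(0,1)^P$. They must satisfy, for all $p\prec q$, with $i=\mathrm{fst}(q)$ and $j=\mathrm{lst}(p)$:

- (F) every prefix of $\gamma_0\cdots\gamma_{i-1}u_i$ satisfies (1), and $\ell_{pq}(\#u_i)>0$;
- (B) every suffix of $v_j\gamma_j\cdots\gamma_m$ satisfies (2), and $\ell_{pq}(\#v_j)<0$.

A *plan* gives a real weight $y_{i,\xi}>0$ to each simple cycle $\xi$ of each $H_i$. The vectors $Y_j=\sum_{i\le j}\sum_\xi y_{i,\xi}\,\#\xi$ must satisfy

- (P1) $Y_m=(1/\rho_p)_{p\in P}$;
- (P2) $\ell_{pq}(Y_j)>0$ whenever $p\prec q$ and $\mathrm{fst}(q)\le j<\mathrm{lst}(p)$.

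We obtain pumps and plans from the next observation. For $h\in\mathbb R^P$, let $\rho[h]=(\rho_pe^{h_p})_{p\in P}$.

**Lemma 3 (Line Lemma).** *Let $Z\subseteq\mathbb R_{>0}^P$ be a countable union of compact sets, and let $h\in\mathbb R^P$. For almost every $\rho\in Z$, there is $\eta>0$ with $\rho[\eta h]\in Z$.*

*Proof.* We may assume $h\ne0$. The vectors for which such an $\eta$ exists form a continuous image of $Z\times(0,\infty)$, so the exceptional set is Borel. In logarithmic coordinates, it meets each line of direction $h$ in at most one point. It is therefore null by Fubini's theorem. ∎

**Lemma 4.** *For almost every $\rho$, each scheme followed by an approximating sequence for $\rho$ has pumps for $\rho$.*

**Lemma 5.** *For almost every $\rho$, each scheme followed by an approximating sequence for $\rho$ has a plan for $\rho$.*

For Lemma 4, the walks $\sigma_i^k$ themselves satisfy (F) once receivers are slowed down, and (B) once they are sped up. The Line Lemma removes each of these perturbations.

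Lemma 5 is the heart of the argument. If there is no plan, duality gives each channel a weight that is non-increasing from block to block. We perturb the period ratio of each channel according to the signs of its weights, and reach a contradiction.

*From schemes to witnesses.* It remains to scale the plan by a duration $t$ and to round it. Kronecker's theorem provides a value of $t$ for which the numbers of ticks have the right residues and the phase is close to $\psi$.

**Lemma 6.** *If $\rho$ is independent and some scheme has pumps and a plan for $\rho$, then there is a $\rho$-witness.*

Lemmas 2, 4, 5 and 6 are proved in Appendix B.

*Decidability results.* An *almost-everywhere decision procedure* takes a system and enumerates boxes labelled yes or no. Each label must be the answer to the reachability problem for every $\rho$ in its box, and the boxes must cover $\mathbb R_{>0}^P$ up to a null set.

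**Theorem 1 (Decidability).** *Systems of tick automata over a topology $\mathcal T$ without emptiness tests admit an almost-everywhere decision procedure if, and only if, $\mathcal T$ is a polyforest. A single procedure works for all polyforests.*

*Proof.* On a polyforest, enumerate the yes-boxes and the no-boxes. Let $\rho$ be independent and outside the null sets of Lemmas 4 and 5. If it were in no enumerated box, it would have an approximating sequence and no witness. Lemmas 2, 4, 5 and 6 would then produce a witness, a contradiction.

On any other topology, untimed reachability is undecidable [20,13]. Add a $\tau$-loop to every state of an untimed system. The answer no longer depends on $\rho$, so the label of the first enumerated box would decide it. ∎

**Corollary 1.** *Let $\mathcal T$ be a polyforest without emptiness tests.*

1. *There is an algorithm that, for almost every $\rho$, decides reachability for all systems over $\mathcal T$ from an oracle for rational approximations of $\rho$. For the other $\rho$ it may diverge, but it never errs.*
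2. *The probability that a given system has a $\rho$-run, for $\rho$ uniform in $[1,2]^P$, is computable to any precision.*
3. *Every box contains a computable $\rho$ with algebraically independent entries for which reachability over $\mathcal T$ is decidable.*

*Proof.* For 1, wait for an enumerated box that contains $\rho$. There are countably many systems, so the union of their exceptional sets is null. For 2, enumerate boxes until the uncovered volume of $[1,2]^P$ is small enough.

For 3, compute nested closed boxes inside the given box. Choose the $k$-th with diameter below $1/k$, inside an enumerated box of the $k$-th system, and away from the zeros of the $k$-th nonzero integer polynomial. This is possible because the enumerated boxes have a dense union. The limit is the required $\rho$, and the labels give the answers. ∎

*Complexity of safety.* In a *safety system*, each process has a single final state $\bot$, whose outgoing transitions are loops for $\tau$ and for every receive action. Moreover, every process except one, the *observer*, can move from any other state to $\bot$ by an internal action. Reachability then asks whether the observer can reach its error state $\bot$ when the others are free to stop.

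With equal periods, this problem is EXPSPACE-hard on polyforests, by the counter simulation of [5] restricted to incoming channels. For each counter, a source sends the observer one token after each tick. The observer decrements a counter by receiving one of its tokens. It increments a counter by ticking and then receiving a token of every other counter. This captures control-state reachability for counters without zero tests, which is EXPSPACE-hard [17].

Under a random perturbation, however, lags can be made to grow in proportion to the number of ticks. Rackoff's doubly exponential bound then becomes singly exponential (Appendix B.5).

**Theorem 2 (Complexity).** *Consider safety systems over polyforests without emptiness tests, with processes $1,\dots,d$ of periods $\rho_1,\dots,\rho_d\in[1,2]$.*

1. *There is an algorithm that takes $\mathcal S$, an integer $b\ge1$ and $b+O(1)$ binary digits of each period, and uses space polynomial in $|\mathcal S|$ and $b$. Its positive answers are correct. For uniformly random periods, it errs with probability at most $3d^22^{d-b}$.*
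2. *For almost every sequence $\rho\in[1,2]^{\mathbb N}$, reachability is decidable in polynomial space from linearly many digits of each period.*
3. *For every sequence $\rho$, reachability is PSPACE-hard.*

## 4 Undecidability for resonant periods

Let $\mathcal T_0$ consist of an observer $o$ and eight *legs* $a_i\to b_i\to o$. Fix an irrational $\alpha>0$, and suppose that $\rho_{b_i}/\rho_{a_i}$ equals $\alpha$ for $i\le4$ and $1/\alpha$ for $i>4$. We simulate a two-counter machine by a safety system. The observer has a $\tau$-loop in every state, so its period is irrelevant.

*From legs to heads.* List the numbers $1,2,3,\dots$ and $\alpha,2\alpha,3\alpha,\dots$ in increasing order. Writing 0 for each integer and 1 for each multiple of $\alpha$ gives an infinite word $w$.

For $i\le4$, process $a_i$ sends 0 after each tick. The next action of $b_i$ after a tick is to send 1, and its next action after receiving 0 is to forward it. For $i>4$, the two letters are exchanged. When nothing is delayed, every leg outputs $w$.

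Delays can alter the output, but only in one direction. Suppose that in a leg $i\le4$ the $j$-th 0 follows exactly $l$ ones. Then $b_i$ received it before its $(l+1)$-th tick, so $j<(l+1)\alpha$. Likewise, if in a leg $i>4$ the $l$-th 1 follows exactly $j$ zeros, then $l\alpha<j+1$. By induction on its length, a common prefix of two such outputs is a prefix of $w$.

The observer reads legs $i$ and $i+4$ together, and blocks if they disagree. It thereby has four independent one-way heads on $w$.

*Comparing heads.* Let $\beta=1/\alpha$, and let $\{\cdot\}$ denote the fractional part. A head is at *position* $x$ when it has just read the $x$-th 0, and it starts at position 0. Its *point* is $x\beta\in\mathbb R/\mathbb Z$. In advancing to position $x+1$, it reads
$$d_x=\lfloor(x+1)\beta\rfloor-\lfloor x\beta\rfloor=\beta+\{x\beta\}-\{(x+1)\beta\}$$
ones. This number is bounded, so the observer can store it.

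Take two heads at positions $x\ne y$. Let $\chi(k)=1$ if $\{(y+k)\beta\}<\{(x+k)\beta\}$, and $\chi(k)=0$ otherwise. Then $\{(y+k)\beta\}-\{(x+k)\beta\}=\{(y-x)\beta\}-\chi(k)$, and hence
$$d_{y+k}-d_{x+k}=\chi(k+1)-\chi(k).$$
The points $(x+k)\beta$ are dense in the circle, so $\chi$ takes both values. When the two heads advance together, they therefore eventually read different numbers, and the sign of the first difference reveals $\chi(0)$.

Call the heads $L,R,X_1,X_2$. To *test* $X_i$, the observer advances all four heads together until each pair among $L,X_i,R$ has disagreed. It then knows whether the point of $X_i$ lies on the open arc going in the positive direction from the point of $L$ to that of $R$. The test terminates whenever the three positions are distinct, and it preserves all differences between positions.

*From heads to counters.* The observer first advances $L$ and $R$ by arbitrary amounts. From then on, it only moves $L$ and $R$ together. Let $J$ be the number of these later moves. The value of counter $i$ is the position of $X_i$ minus $J$. Thus a test on a counter of value $v$ tells whether $v\beta$ belongs to a fixed arc $I$.

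The observer checks initially that $0\in I$, and then simulates the instructions as follows.

- To increment counter $i$, it advances $X_i$, tests it, and blocks if the answer is "in $I$".
- To decrement counter $i$, known to be positive, it advances the three other heads.
- To check whether counter $i$ is zero, it tests $X_i$.

Whenever a counter has value $v$ after an instruction, the points $\beta,\dots,v\beta$ are outside $I$. All zero tests are therefore answered correctly. The observer enters $\bot$ when the machine halts, so a run exists only if the machine halts.

Conversely, suppose that the machine halts with counters bounded by $V$. By density, we can place $L$ and $R$ at distinct positions beyond $V$ so that $I$ contains 0 and none of $\beta,\dots,V\beta$. Then all tests terminate and the simulation succeeds.

Finally, a process can multiply its period by an integer by counting ticks. The ratios need therefore only be correct up to rational factors.

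**Theorem 3 (Undecidability).** *Let $\alpha>0$ be irrational. Suppose that $\rho_{b_i}/\rho_{a_i}$ is a rational multiple of $\alpha$ for $i\le4$, and of $1/\alpha$ for $i>4$. Then reachability over $\mathcal T_0$ for $\rho$ is undecidable, even for safety systems.*

These vectors are dense, and one of them has all its entries in $\{1,\alpha\}$. Together with Lemma 1, this gives the following.

**Corollary 2.** *Let $\Pi\subseteq\mathbb R_{>0}$. Reachability is decidable for every polyforest without emptiness tests and every assignment of periods from $\Pi$ if, and only if, the elements of $\Pi$ are pairwise commensurable.*

*Remark 1.* Independence alone does not give decidability. Take $\alpha=\sqrt2$ and $\rho_o=1$, and let the $\rho_{a_i}$ be square roots of distinct odd primes. The 17 numbers $1/\rho_p$ are rational multiples of square roots of distinct squarefree integers. So $\rho$ is independent, and Theorem 3 applies.

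## 5 Conclusions and future work

For tick automata without emptiness tests, the polyforest border survives almost every choice of clock periods, but not every choice. Our exceptional set is not explicit. We do not know whether algebraic independence of the periods suffices to avoid it.

The proof of Theorem 1 passes to subsequences and gives no complexity bound. Theorem 2 raises the question whether Ackermann-hardness also disappears for generic periods. Emptiness tests and dense time remain open as well. For dense time, the Rescheduling Lemma of [5] is applied to time units shared by all processes, and a substitute is needed.

## A Proof of Proposition 1

*From witnesses to runs.* List the events of the witness, with each send just before its receive. Consider an event of $q$, and let $n$ be the tick vector of the prefix that ends with its edge. Give the event the date $\max\{n_p\rho_p\mid p\preceq q\}$.

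By causality, this date lies in $[n_q\rho_q,(n_q+1)\rho_q)$. If the event is a tick, causality of the preceding prefix shows that the date is $n_q\rho_q$. Dates do not decrease along a process, nor from a send to its receive. A stable sort by date thus gives a run of duration $t=\max_pN_p\rho_p$, since $\lfloor t/\rho_q\rfloor=N_q$ for all $q$.

*From runs to witnesses.* For each date $x$ at which some process ticks, insert a marker $\langle p,x\rangle$ into the event sequence of every process $p$. It goes after the events and markers of date below $x$, and before the others. If $p$ ticks at $x$, that tick is at this place and serves as the marker.

We claim that the sequences can be merged so that each send coincides with its receive, and $\langle q,x\rangle$ precedes $\langle p,x\rangle$ for every channel $(p,q)$. The proof is by induction on $|P|$. Remove a process $l$ incident to at most one channel, and merge the others, treating communications with $l$ as internal actions. If $l$ is isolated, append its sequence. Otherwise there are two cases.

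- If $l$ sends to $r$, put each send at its receive. Put every other item of $l$ just before the next send of $l$, or at the very end if there is none. The first send after $\langle l,x\rangle$ is received at a date at least $x$, hence after $\langle r,x\rangle$.
- If $l$ receives from $r$, put each receive at its send. Put every other item of $l$ just after the previous receive of $l$, or at the very beginning if there is none. The last receive before $\langle l,x\rangle$ was sent at a date below $x$, hence before $\langle r,x\rangle$.

This proves the claim. Erasing the markers that are not ticks gives an accepting path of $G$.

Let $p\prec q$. By the claim, the $j$-th tick of $p$ comes after $\langle q,j\rho_p\rangle$, and so after all ticks of $q$ with date at most $j\rho_p$. This gives (1) for every prefix. The total vector satisfies $N_p\rho_p\le t<(N_q+1)\rho_q$ for all $p,q$. ∎

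## B Proofs of Section 3

### B.1 Extracting a scheme (Lemma 2)

Suppose that the vectors $\#\pi^k$ are bounded along a subsequence. Then only finitely many prefix vectors $n$ occur in it, and independence gives $n_p\rho_p\ne(n_q+1)\rho_q$ for $p\ne q$. For large $k$, (A1) and (A3) therefore imply (1), so $\pi^k$ is a witness. This is excluded. By (A3), every entry of $\#\pi^k$ thus tends to infinity.

Next we show that every sequence of paths with edges in a set $H$ has a subsequence of the form $\gamma_0\sigma_1^k\gamma_1\cdots\sigma_m^k\gamma_m$. Here the $\gamma_i$ are fixed paths, and $\sigma_i^k$ is a closed walk with a fixed edge set $H_i$ in which all edge counts tend to infinity.

We use induction on $|H|$. Pass to a subsequence in which the first state $s$ is fixed and each edge count is constant or tends to infinity. The case $H=\emptyset$ is trivial.

- If some edge has a constant count, cut the paths at its occurrences, and apply the induction hypothesis to each piece in turn.
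- Otherwise, cut each path at its last visit to $s$. The set $H$ contains an edge entering $s$, since the first edge is repeated. The second pieces avoid that edge, so the induction hypothesis applies to them. The first pieces are closed walks. Along a further subsequence, either they fall under the previous case, or all their edge counts tend to infinity and they form a block.

Each $H_i$ is strongly connected, being the edge set of a closed walk. Every process ticks in some block, since its tick count is unbounded.

Finally, let $p\prec q$. If $\mathrm{fst}(p)<\mathrm{fst}(q)$, the prefix ending with $\sigma^k_{\mathrm{fst}(p)}$ violates (A1) for large $k$. If $\mathrm{lst}(p)<\mathrm{lst}(q)$, the suffix starting with $\sigma^k_{\mathrm{lst}(q)}$ violates (A2). ∎

### B.2 Existence of pumps (Lemma 4)

There are countably many schemes, so we may fix $\Sigma$. Let $F$ be the set of $\rho$ for which some walks $u_i$ satisfy (F). Let $B$ be the set of $\rho$ for which some walks $v_i$ and some $\psi\in(0,1)^P$ satisfy (B). Both sets are open. Fix $h\in\mathbb Z^P$ with $h_p<h_q$ whenever $p\prec q$.

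Suppose that an approximating sequence for $\rho$ follows $\Sigma$. We show that $\rho[\eta h]\in F$ and $\rho[-\eta h]\in B$ for all $\eta>0$. The Line Lemma, applied to the complements of $F$ and $B$ with directions $h$ and $-h$, then gives $\rho\in F\cap B$ outside a null set. Put $\zeta=e^{-\eta/2}<1$.

*Condition (F).* Let $\rho'=\rho[\eta h]$ and $p\prec q$. Since $\rho'_q/\rho'_p\ge e^\eta\rho_q/\rho_p$, condition (A1) implies, for large $k$, that all prefixes of $\pi^k$ satisfy
$$n_p\rho'_p\le\zeta(n_q+1)\rho'_q.$$
Take $u_i=\sigma_i^k$ for all $i$, and consider $i=\mathrm{fst}(q)$. Earlier blocks tick neither $p$ nor $q$, so the prefixes of $\gamma_0\cdots\gamma_{i-1}u_i$ satisfy (1) for $\rho'$. At the end of $u_i$ we get
$$\rho'_p(\#u_i)_p\le\zeta\rho'_q(\#u_i)_q+O(1).$$
As $(\#u_i)_q\to\infty$, the lag of $u_i$ for $\rho'$ is positive for large $k$.

*Condition (B).* Let $\rho'=\rho[-\eta h]$. For large $k$, condition (A2) implies that all suffixes of $\pi^k$ satisfy
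$$(r_q+\psi^k_q-1-\varepsilon_k)\rho'_q\le\zeta(r_p+\psi^k_p)\rho'_p\qquad(p\prec q). \tag{3}$$
Choose $g\in(0,1)^P$ with $g_q\rho'_q<g_p\rho'_p$ for all $p\prec q$. For instance, take $g_p$ to be a small constant times $e^{-h_p}/\rho'_p$. Set $\psi=\zeta\psi^k+(1-\zeta)g\in(0,1)^P$. For large $k$,
$$\begin{aligned}(r_q+\psi_q-1)\rho'_q&\le(r_q+\psi^k_q-1-\varepsilon_k)\rho'_q+\varepsilon_k\rho'_q+(1-\zeta)g_q\rho'_q\\&<\zeta(r_p+\psi^k_p)\rho'_p+(1-\zeta)g_p\rho'_p\\&\le(r_p+\psi_p)\rho'_p.\end{aligned}$$
Take $v_j=\sigma_j^k$ for all $j$, and consider $j=\mathrm{lst}(p)$. Later blocks tick neither $p$ nor $q$, so the suffixes of $v_j\gamma_j\cdots\gamma_m$ satisfy (2) for $\rho'$. By (3),
$$\rho'_q(\#v_j)_q\le\zeta\rho'_p(\#v_j)_p+O(1).$$
As $(\#v_j)_p\to\infty$, the lag of $v_j$ for $\rho'$ is negative for large $k$. ∎

### B.3 Existence of a plan (Lemma 5)

Again fix $\Sigma$. Let $K_i\subseteq\mathbb R_{\ge0}^P$ be the cone generated by the tick vectors of the simple cycles of $H_i$. It contains every $\#\sigma_i^k$. A vector *touches* a channel if it is nonzero on one of the channel's endpoints.

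*The exceptional set.* For $W^+,W^-,A\subseteq\{1,\dots,m\}\times C$, let $Z(W^+,W^-,A)$ be the set of $\rho$ for which there are vectors $z_i\in K_i$ such that

- (Z1) $\ell_c(z_1+\dots+z_i)\ge0$ for $(i,c)\in W^+$;
- (Z2) $\ell_c(z_i+\dots+z_m)\le0$ for $(i,c)\in W^-$;
- (Z3) $A=\{(i,c)\in W^+\cup W^-\mid z_i\text{ touches }c\}$.

These sets are semialgebraic, hence countable unions of compact sets. We assume that $\rho$ is not exceptional in the Line Lemma for any of them and any $h\in\mathbb Z^P$. This excludes a null set. Let an approximating sequence for $\rho$ follow $\Sigma$.

*Reduction to channels.* The *range* of a channel $(p,q)$ is the set of $j$ with $\mathrm{fst}(q)\le j<\mathrm{lst}(p)$. It suffices to solve the following system, where $c$ ranges over all channels:
$$y_{i,\xi}>0,\qquad\ell_c(Y_m)=0,\qquad\ell_c(Y_j)>0\ \text{ for }j\text{ in the range of }c. \tag{4}$$
Indeed, the topology is connected, so $\rho_p(Y_m)_p$ is then a positive constant independent of $p$. Scaling gives (P1).

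For (P2), note that $\ell_c(Y_j)=0$ outside the range of $c$. Let $p=p_0\to\dots\to p_l=q$ be a path of channels, and let $\mathrm{fst}(q)\le j<\mathrm{lst}(p)$. Then $\ell_{pq}(Y_j)$ is a sum of non-negative channel lags. Take the least $a\ge1$ with $\mathrm{fst}(p_a)\le j$. Then $j$ is in the range of $(p_{a-1},p_a)$, so the sum is positive.

*Duality.* Motzkin's transposition theorem states that if a system $Uy>0$, $Vy=0$ has no solution, then $\lambda^{\mathsf T}U+\mu^{\mathsf T}V=0$ for some $\mu$ and some nonzero $\lambda\ge0$.

Suppose that (4) has no solution. We obtain reals $\mu_c$, and non-negative reals $\nu_{i,\xi}$ and $\lambda_{j,c}$ that are not all zero, with $\lambda_{j,c}=0$ outside the range of $c$. The weights $w_{i,c}=\mu_c+\sum_{j\ge i}\lambda_{j,c}$ satisfy $\sum_cw_{i,c}\,\ell_c(\#\xi)=-\nu_{i,\xi}$ for every simple cycle $\xi$ of $H_i$. Thus $w_{i,c}$ is non-increasing in $i$, and
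$$\sum_{c}w_{i,c}\,\ell_c(z)\le0\qquad\text{for all }i\text{ and all }z\in K_i. \tag{5}$$

Let $W^+$ and $W^-$ be the sets of pairs $(i,c)$ with positive and with negative weight. Let $P_i$ be the set of endpoints of the channels $c$ with $w_{i,c}\ne0$.

Some block $H_i$ ticks a process of $P_i$. Otherwise all $\nu_{i,\xi}$ would vanish. For each $c=(p,q)$ we would also have $w_{\mathrm{fst}(q),c}=w_{\mathrm{lst}(p),c}=0$, so all $\lambda_{j,c}$ would vanish too.

*Passing to the limit.* It follows that $M_k=\max\{(\#\sigma_i^k)_p\mid 1\le i\le m,\ p\in P_i\}$ tends to infinity. Along a subsequence, the restriction of $\#\sigma_i^k/M_k$ to $P_i$ converges for every $i$. The projection of $K_i$ to these coordinates is finitely generated, hence closed. So the limit is the restriction of some $z_i\in K_i$.

If $(i,c)\in W^+$, then the endpoints of $c$ belong to $P_1,\dots,P_i$. Dividing (A1) at the end of $\sigma_i^k$ by $M_k$ therefore gives (Z1) in the limit. In the same way, (A2) at the start of $\sigma_i^k$ gives (Z2). Define $A$ by (Z3). Then $\rho\in Z(W^+,W^-,A)$, and $A\ne\emptyset$ by the choice of $M_k$.

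*Perturbing the channels.* Since the topology is a polytree, we may prescribe an integer $\delta_c=h_q-h_p$ independently for each channel $c=(p,q)$. By our assumption on $\rho$, some $\rho'=\rho[\eta h]$ with $\eta>0$ is also in $Z(W^+,W^-,A)$. Let $z'_i\in K_i$ be the corresponding vectors, and write $\ell'$ for lags with respect to $\rho'$. For a vector $x\ge0$ that touches $c$, comparing period ratios shows the following.

- If $\delta_c<0$ and $\ell'_c(x)\ge0$, then $\ell_c(x)>0$.
- If $\delta_c>0$ and $\ell'_c(x)\le0$, then $\ell_c(x)<0$.
- If $\delta_c=0$, then $\ell_c(x)$ and $\ell'_c(x)$ have the same sign.

Let $C^\pm$ be the set of channels $c$ such that $(i,c)\in A\cap W^\pm$ for some $i$. We distinguish two cases.

*Case 1: $C^+\ne C^-$.* Choose $\delta_c=-1$ on $C^+\setminus C^-$, $\delta_c=1$ on $C^-\setminus C^+$, and $\delta_c=0$ elsewhere. Fix $c$, and put $w_i^\pm=\max(\pm w_{i,c},0)$ and $w_{m+1}^+=w_0^-=0$. Summation by parts gives
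$$\sum_iw_{i,c}\,\ell_c(z'_i)=\sum_i(w_i^+-w_{i+1}^+)\,\ell_c(z'_1+\dots+z'_i)-\sum_i(w_i^--w_{i-1}^-)\,\ell_c(z'_i+\dots+z'_m).$$
The coefficients in parentheses are non-negative. They vanish unless $(i,c)\in W^+$ in the first sum, and unless $(i,c)\in W^-$ in the second.

- If $\delta_c=0$, the expression is non-negative by (Z1) and (Z2).
- If $c\in C^+\setminus C^-$, the second sum vanishes by (Z3), and all terms of the first are non-negative. The term of the last $i$ with $w_{i,c}>0$ is positive, because $z'_1+\dots+z'_i$ touches $c$.
- If $c\in C^-\setminus C^+$, the expression is positive by the symmetric argument, using the first $i$ with $w_{i,c}<0$.

Summing over all channels gives a positive number, contradicting (5).

*Case 2: $C^+=C^-$.* Choose $\delta_c=-1$ for all $c$. Let $i$ be the least index that occurs in $A$, and let $(i,c)\in A$. Since $c\in C^+$, its weight is positive at some index at least $i$, and hence at all indices up to $i$. By (Z3) and the minimality of $i$, the vectors $z'_1,\dots,z'_{i-1}$ do not touch $c$.

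So (Z1) gives $\ell'_c(z'_i)\ge0$, and therefore $w_{i,c}\,\ell_c(z'_i)>0$. Channels with $(i,c)\notin A$ contribute zero to $\sum_cw_{i,c}\,\ell_c(z'_i)$. This sum is thus positive, again contradicting (5).

Hence (4) has a solution. ∎

### B.4 Building the witness (Lemma 6)

*Choosing the duration.* Let $f=(1/\rho_p)_{p\in P}$ and $a=\#(\gamma_0\cdots\gamma_m)$. Let $\Lambda\subseteq\mathbb Z^P$ be the group generated by the tick vectors of the simple cycles of all blocks. By (P1), its real span contains $f$. By independence, $f$ lies in no rational hyperplane through the origin. So $\Lambda$ has full rank, and contains $D\mathbb Z^P$ for some integer $D\ge1$.

Kronecker's theorem states that a half-line whose direction has rationally independent entries is dense in the torus. Apply it in $(\mathbb R/D\mathbb Z)^P$. There are arbitrarily large $t$ such that $tf=N+\psi'$, where $N\in a+D\mathbb Z^P$ and $\psi'\in(0,1)^P$ is as close to $\psi$ as we wish. Condition (B) consists of finitely many strict inequalities, so we may assume that it holds for $\psi'$. The vector $N$ satisfies (1) for all $p,q$.

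*The path.* The vector $N-a-\sum_{i,\xi}\lfloor ty_{i,\xi}\rfloor\,\#\xi$ belongs to $\Lambda$ and is bounded independently of $t$. Hence there are integers $x_{i,\xi}=ty_{i,\xi}+O(1)$ with
$$a+\sum_{i,\xi}x_{i,\xi}\,\#\xi=N.$$

Decompose $u_iv_i$ into simple cycles, with multiplicities $d_{i,\xi}$. Let $K=\lfloor\kappa t\rfloor$ for a small constant $\kappa>0$. For large $t$, we have $x_{i,\xi}-Kd_{i,\xi}\ge ty_{i,\xi}/2$.

For each $i$, distribute $x_{i,\xi}-Kd_{i,\xi}$ copies of each $\xi$ as evenly as possible into $\lfloor\sqrt t\rfloor$ groups. Each group contains every simple cycle of $H_i$, so it has an Euler tour at $s_i$. Let $\omega_i$ be the concatenation of these tours. The tick vector of each prefix of $\omega_i$ is within $O(\sqrt t)$ of the segment from $0$ to $\#\omega_i$. The accepting path
$$\pi=\gamma_0\,(u_1^K\omega_1v_1^K)\,\gamma_1\cdots(u_m^K\omega_mv_m^K)\,\gamma_m$$
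has tick vector $N$. Its prefixes that end in $\gamma_b$ have tick vectors $tY_b+O(1)$.

*Causality.* Fix $p\prec q$, and let $i=\mathrm{fst}(q)$ and $j=\mathrm{lst}(p)$, so that $i\le j$. Blocks before $i$ or after $j$ tick neither $p$ nor $q$. We check (1) in three parts of $\pi$.

1. By (F), it holds up to the end of the first copy of $u_i$. Each copy increases the lag, so it holds up to the end of $u_i^K$. The lag there is $K\ell_{pq}(\#u_i)+O(1)$.
2. By (B) and the equivalence of (1) and (2), it holds from the start of the last copy of $v_j$. In earlier copies the lag is larger, so it holds from the start of $v_j^K$. Since $\ell_{pq}(N)=O(1)$, the lag there is $K|\ell_{pq}(\#v_j)|+O(1)$.
3. The remaining part consists of $\omega_i,\dots,\omega_j$, separated by the factors $v_b^K\gamma_bu_{b+1}^K$ for $i\le b<j$. By (P2), the lag on such a factor is at least $t\,\ell_{pq}(Y_b)/2>0$, provided that $\kappa$ is small and $t$ is large. So both ends of each of $\omega_i,\dots,\omega_j$ have lag $\Omega(t)$. Inside them, the lag is $\Omega(t)-O(\sqrt t)>0$, which implies (1).

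Choosing first $\kappa$ and then $t$ to suit all pairs makes $\pi$ a witness. ∎

### B.5 Safety systems (Theorem 2)

A safety system has a $\rho$-run if, and only if, $G$ has a causal accepting path. Indeed, let such a path have tick vector $n$, and put $t=\max_pn_p\rho_p$. Using the loops on $\bot$, raise each $n_p$ to $\lfloor t/\rho_p\rfloor$, treating $q$ before $p$ whenever $p\prec q$. This gives a witness.

Given numbers $\theta_{pq}$ for $p\prec q$, call a path $\theta$-*bounded* if all its prefixes satisfy $n_p\le\theta_{pq}(n_q+1)$.

**Lemma 7.** *Let $0<\eta<1$ and all $\theta_{pq}\ge1/4$. If $G$ has a $(1-\eta)\theta$-bounded accepting path $\pi$, then it has a $\theta$-bounded accepting path of length at most $|Q|(7d|Q|/\eta)^d$.*

*Proof.* Let $L_k=|Q|(7d|Q|/\eta)^k$. We prove the following by induction on $k$. For every set $U$ of $k$ processes, every suffix of $\pi$ can be replaced by a path with the same endpoints and of length at most $L_k$, so that the $\theta$-inequalities hold for the pairs within $U$. For $k=0$, take a simple path.

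For $k\ge1$, let $B=\lceil4L_{k-1}/\eta\rceil$. Write the suffix as $\pi_1\pi_2$, where $\pi_1$ is its shortest prefix with $B$ ticks of some process $x\in U$. If there is no such prefix, let $\pi_1$ be the whole suffix.

Delete from $\pi_1$ the cycles that contain no tick of $U$. This preserves the successive tick counts on $U$, and leaves at most $(kB+1)|Q|$ edges. If $x$ exists, replace $\pi_2$ using the induction hypothesis for $U\setminus\{x\}$.

It remains to check the pairs $p\prec q$ in $U$ that contain $x$. At the end of $\pi_1$,
$$\theta_{pq}(n_q+1)-n_p\ \ge\ \eta\,\theta_{pq}(n_q+1)\ \ge\ \eta\max(n_p,n_q/4)\ \ge\ L_{k-1}.$$
Each edge lowers the left-hand side by at most 1, so the inequality holds until the end. The total length is at most $(kB+1)|Q|+L_{k-1}\le L_k$. ∎

*Part 1.* Let $\eta=2^{-b}$. From $b+O(1)$ digits of the periods, compute rationals $\theta_{pq}$ with
$$(1-\eta)\rho_q/\rho_p\le\theta_{pq}<\rho_q/\rho_p.$$
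Search for a $\theta$-bounded accepting path within the length bound of Lemma 7. A nondeterministic search stores only a state, a tick vector and a length. By Savitch's theorem, polynomial space suffices. Any path found is causal, so positive answers are correct.

Let $X$ be the open set of period vectors that have a causal accepting path. Choose $h\in\{1,\dots,d\}^P$ strictly increasing along $\prec$. We have $e^{-3\eta}\le(1-\eta)^2$, since $\eta\le1/2$. So if $\rho[-3\eta h]\in X$, then there is a $(1-\eta)\theta$-bounded accepting path, and the algorithm answers yes.

An error therefore requires $\rho\in X$ and $\rho[-3\eta h]\notin X$. The set $X$ is closed under $\rho\mapsto\rho[sh]$ for $s\ge0$. On each curve $s\mapsto\rho[sh]$, errors are thus confined to an interval of length $3\eta$.

In logarithmic coordinates, the error set within $[0,\ln2]^d$ consequently has volume at most $3\eta\sum_ph_p(\ln2)^{d-1}\le3\eta d^2$. The change of coordinates has Jacobian at most $2^d$, which gives the stated bound.

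*Part 2.* On inputs of $n\ge d$ bits, take $b=4n$. The error probabilities of all inputs sum to at most $\sum_n2^n\cdot3n^22^{-3n}<\infty$. By the Borel–Cantelli lemma, for almost every sequence $\rho$ the algorithm errs on only finitely many inputs. A finite table, depending on $\rho$, corrects them.

*Part 3.* Non-emptiness of the intersection of finite automata is PSPACE-hard [11]. Arrange one process per automaton in a pipeline that ends in the observer, with $\tau$-loops on all states. The first process guesses a word followed by an end marker. Each process runs its automaton and forwards the letters, but forwards the marker only from an accepting state. The observer enters $\bot$ on receiving the marker. For every $\rho$, this system has a run exactly when the intersection is nonempty. ∎
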